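# Tight Bounds for Noise-Free Private Estimation from Fixed-Size Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The TrieHH algorithm of Zhu et al. finds heavy hitters privately without adding noise. With one word per user, its only randomness is the choice of anonymous batches of a fixed size. We determine how far this design extends. Suppose that a $(1,\delta)$-differentially private algorithm with countable range, given $k$ sampled users, estimates a statistic to within $\alpha$ in some metric with probability $0.99$. We show that a deterministic function of the histogram of one batch achieves error $2\alpha$ with probability $0.97$, and is $(\varepsilon,\delta)$-differentially private, once the population has $n\ge Ck\ln(1/\delta)/\varepsilon$ users. We assume $\varepsilon\le1$, $\delta\le1/n^2$, and at most $e^{1/\delta}$ possible records. Both the factor $2$ and the order of the population size are optimal in the worst case over problems, even with many rounds. The general construction is not computationally efficient. Its first step is efficient, and privately releases heavy hitters together with approximate frequencies.

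## 1 Introduction

A federated system learns about a population by contacting a small random batch of its users. It is tempting to let this randomness provide the privacy as well, so that no party has to generate noise. Zhu, Kairouz, McMahan, Sun and Li [1] take this approach to heavy hitters. Their algorithm, TrieHH, collects anonymous votes for prefixes and keeps those that reach a threshold. They use batches of a fixed size because production systems require it.

Fixed-size batches are a poor source of randomness. If all users hold the same record, the server sees nothing random. If they hold two different records, a batch of $m$ users has only $m+1$ possible histograms. The fixed total also leaks information, because whatever is released about popular records constrains the rare ones. We ask which problems can be solved privately under these restrictions, and at what cost.

**Contributions.** We answer this question for estimation problems whose error is measured in a metric, when $\varepsilon\le1$, $\delta\le1/n^2$, and there are at most $e^{1/\delta}$ possible records. With noise, a $(1,\delta)$-private estimator that uses $k$ sampled users is $(\varepsilon,\delta)$-private in a population of $2k/\varepsilon$. Without noise, we prove the following.

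- A population of order $k\ln(1/\delta)/\varepsilon$ and a single batch suffice, at twice the error and with constant success probability (Theorem 2).
- Some problems require such a population, and some require twice the error, however many rounds are used (Theorem 3).
- For histograms, it suffices to round each count down to a multiple of $\theta=\Theta(\ln(1/\delta))$, provided the batch size is $O(\varepsilon n)$ and congruent to $\theta/2$ modulo $\theta$ (Theorem 1).

The lower bounds are short, and the work lies in matching them. Consider the records that rounding discards. The number of random bits needed to protect these records and the number that can be extracted from them turn out to grow in proportion.

**Related work.** That sampling followed by suppression of rare values gives differential privacy (DP) goes back to [2, 3, 4]. The closest work after [1] is that of Bharadwaj and Cormode [5], who release thresholded counts under Poisson sampling. They point out that their release fails for fixed-size batches, and have clients abstain at random instead. These papers analyze particular mechanisms or families of mechanisms. We know of no published result that determines the cost of fixed-size sampling for general estimation problems.

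A separate line of work counts the random bits of private algorithms that have their own coins [6, 7, 8]. Our algorithms have none, and a batch may supply none.

We borrow several ideas. Extracting coins from a sample unless the data are degenerate appears in learning theory [9]. The covering step in Lemma 4 is a form of the packing argument [10]. The sparsification step in that lemma follows Newman's theorem [11], with weights on a Poisson process similar to those of [12]. Using a linear code to remove bias from independent bits is standard [13].

## 2 Preliminaries

**Model and notation.** A population $D$ has $n\ge2$ users, each holding a record from a finite ordered set $\mathcal X$. A record may be a word or a user's entire data. A *batch* is a uniformly random set of users of a given size. The server sees only its histogram $S\in\mathbb N^{\mathcal X}$, and we write $|S|=\sum_zS_z$.

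A *noise-free protocol* draws finitely many batches. Each batch size, and the final output, is a deterministic function of the histograms seen so far. TrieHH with one word per user is an example. Privacy is required of the output, so the server is trusted with the histograms.

An *estimation problem* assigns to each population a target $\tau(D)$ in a metric space $(\mathcal Y,d)$. The error of an output $y$ is $d(y,\tau(D))$. All estimators are assumed to have countable range.

**Differential privacy.** Two datasets are adjacent if one is obtained from the other by replacing one user's record. An algorithm $M$ is $(\varepsilon,\delta)$-DP if
$$P(M(D)\in E)\le e^\varepsilon P(M(D')\in E)+\delta$$
for all events $E$ and adjacent $D,D'$. We use two standard facts.

- *Group privacy.* If $D$ and $D'$ differ in $j$ records, then $P(M(D)\in E)\le e^{j\varepsilon}\big(P(M(D')\in E)+j\delta\big)$.
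- *Amplification* [14]. Running a $(1,\delta)$-DP algorithm on $k$ of $m$ records, drawn without replacement, is $(2k/m,\ \delta k/m)$-DP.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/n^2$.

**Paper organization.** Section 3 treats histograms, Section 4 general estimation problems, and Section 5 lower bounds. Section 6 lists open questions. Complete proofs are in the supplementary material.

## 3 Releasing a Histogram

We begin with an example of what a fixed batch size can leak. The server reports the letters that receive at least $\theta$ votes. Take $m=2\theta-1$ and $n=m^2$, and let the first $n-1$ users be split equally between "a" and "b". If the last user holds "a", some letter is always reported. If she holds the empty word, nothing is reported when she is sampled and the other votes split evenly. An even split is the likeliest of $m$ possible splits, so this has probability at least $(m/n)(1/m)=1/n$. Hence the mechanism is not $(\varepsilon,\delta)$-DP for any $\delta<1/n$.

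The trouble is that $m$ is next to a multiple of $\theta$. We therefore place it halfway between two multiples.

> **Algorithm 1 (rounded histogram).**
> **Input:** a multiple $\theta$ of 16, and a batch size $m\equiv\theta/2\pmod\theta$.
> Draw one batch of size $m$, with histogram $S$.
> **Return** $\pi(S)=(\lfloor S_z/\theta\rfloor)_{z\in\mathcal X}$.

**Privacy guarantees.**

**Theorem 1.** *There is an absolute constant $C$ such that Algorithm 1 is $(\varepsilon,\delta)$-DP whenever $\varepsilon\le1$, $\delta\le1/n^2$, $\theta\ge C\ln(1/\delta)$ and $m\le\varepsilon n/C$.*

*Proof sketch.* A sampled user with a frequent record can be exchanged for another holder of that record. A user with a rare record can be exchanged for anyone who does not push a count up to a multiple of $\theta$. The congruence leaves enough room for this, and we spread the exchanges so that no batch is used too often. ∎

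**Utility guarantees.** Every reported record is held by at least $\theta$ users, and $\theta\pi(S)$ is within $\theta$ of $S$ in each coordinate. By a Chernoff bound, a record held by $2\theta n/m$ users is reported with probability at least $1-e^{-\theta/4}$. With $\theta=\Theta(\ln(1/\delta))$ and $m=\Theta(\varepsilon n)$, this takes $O(\ln(1/\delta)/\varepsilon)$ holders.

**Remark.** The example lies within the parameter range of Theorem 1 of [1], with $\gamma=1$. For $\theta\ge6$, the probability $1/n$ exceeds the value $\delta=\frac{\theta-2}{(\theta-3)\theta!}$ stated there. The proof in [1] bounds probabilities with the extra word by probabilities without it, and the example shows that the reverse inequality can fail. It says nothing about the much larger batches in their experiments.

## 4 General Estimation Problems

We now start from an arbitrary private estimator $M$ on $k$ records. Rounding discards $t=m-\theta|\pi(S)|$ records of the batch. Since $\pi(S)$ is already private, only these need further protection.

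> **Algorithm 2 (noise-free estimator).** Let $\theta=\Theta(\ln(1/\delta))$ and $m=(Bk+\frac12)\theta$, for a large integer constant $B$.
> 1. Draw one batch of size $m$, with histogram $S$, and compute $v=\pi(S)$.
> 2. Compute a seed $U(S)$, whose length depends only on $v$.
> 3. Erase the parities of at most $\theta/16$ counts and restore the size to $m$, obtaining $\bar S$.
> 4. **Return** $I_v(\bar S,U(S))$, where $I_v$ is a version of $M$ that runs on a seed of this length.

All of these maps are deterministic and public. They are defined in Appendix B.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\le1$, $\delta\le1/n^2$, $|\mathcal X|\le e^{1/\delta}$ and*
$$n\ge Ck\ln(1/\delta)/\varepsilon.$$
*Let $\tau$ be an estimation problem, let $\alpha>0$, and let $M$ be a $(1,\delta)$-DP estimator on $k$ records with countable range. Let $\phi(D)$ be the probability that $M$ has error above $\alpha$ on $k$ users drawn from $D$ without replacement.*

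*Then there is an $(\varepsilon,\delta)$-DP noise-free protocol, using one batch of size at most $Ck\ln(1/\delta)$, whose error on every $D$ exceeds $2\alpha$ with probability at most $2\phi(D)+0.01$.*

*Proof sketch.* Run on $k$ random records of the batch, $M$ sees $u=tk/m$ discarded records on average. Given $\pi(S)$, we show that $O(\min\{u,\ln(1/\delta)\})$ random bits suffice, at twice the error.

On the other hand, the discarded records have at least $t/\theta\ge Bu$ distinct values. If the batch has many distinct values, we hash it. Otherwise we use the parities of groups of counts. These seeds need not be $\delta$-close to uniform. However, when the seed has few bits, say $b$, every available output has probability at least $2^{-b}$. A bias of $2^{-b-1}$ then costs only a constant factor, which the sampling rate turns into $e^\varepsilon$. ∎

As an application, suppose each user holds up to $q$ words. The multiple-word version of TrieHH has each user choose one at random, which can divide a word's votes by $q$. If users submit their whole records, a square-root dependence is possible with no local coins.

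**Corollary 1.** *Let $\mathcal X$ consist of the sets of at most $q$ words from a finite vocabulary. Let $\varepsilon\le1$, $\delta\le1/n^2$ and $|\mathcal X|\le e^{1/\delta}$. For some $W=O(\sqrt q\,\ln^2(1/\delta)/\varepsilon)$, there is a one-batch $(\varepsilon,\delta)$-DP noise-free protocol that, with probability at least $0.97$, reports every word held by at least $W$ users and none held by at most $W/4$.*

## 5 Lower Bounds

Neither loss in Theorem 2 can be avoided in general. Both bounds come from populations near a unanimous one, on which a noise-free protocol has a fixed output.

**Theorem 3.** *Let $\varepsilon\le1$ and $\delta\le1/n^2$. The following hold for $(\varepsilon,\delta)$-DP noise-free protocols with any number of batches.*

*(a) Let $\mathcal X=\{0,1\}$, and let $\tau(D)\in\mathbb R$ be the square root of the fraction of ones. A $(1,0)$-DP estimator on $k$ sampled users has error at most $\alpha=20/\sqrt k$ with probability at least $0.99$. If $A\ge1$ and $k>1600A^2$, then a noise-free protocol with error at most $A\alpha$, with probability at least $2/3$ on every population, requires*
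$$n\ge\frac{k(\ln(1/\delta)-3)}{3200A^2\varepsilon}.$$

*(b) There is an estimation problem with $|\mathcal X|=101$ that a $(0,0)$-DP estimator solves with error $1$ and probability $0.99$, but for which every noise-free protocol has error $2$ with probability at least $1-\delta$ on some population.*

## 6 Conclusion and Open Questions

In the parameter range of Theorem 2, fixed-size sampling can replace noise for every metric estimation problem. The worst-case price is a factor $2$ in error and a factor $\Theta(\ln(1/\delta))$ in population, and interaction reduces neither. It remains open (a) whether the construction can be made efficient, (b) whether the same price holds without a bound on $|\mathcal X|$, and (c) which problems also admit the one-character votes of TrieHH.

## References

[1] W. Zhu, P. Kairouz, B. McMahan, H. Sun, W. Li. Federated heavy hitters discovery with differential privacy. AISTATS 2020.

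[2] K. Chaudhuri, N. Mishra. When random sampling preserves privacy. CRYPTO 2006.

[3] N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy. ASIACCS 2012.

[4] J. Gehrke, M. Hay, E. Lui, R. Pass. Crowd-blending privacy. CRYPTO 2012.

[5] A. Bharadwaj, G. Cormode. Sample and threshold differential privacy: histograms and applications. AISTATS 2022.

[6] C. Canonne, F. Su, S. Vadhan. The randomness complexity of differential privacy. ITCS 2025.

[7] M. Hopkins, S. Moran. The role of randomness in stability. arXiv:2502.08007.

[8] S. Ghentiyala, P. Kamath, R. Kumar, P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880.

[9] D. Haussler, M. Kearns, N. Littlestone, M. Warmuth. Equivalence of models for polynomial learnability. Information and Computation, 1991.

[10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

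[11] I. Newman. Private vs. common random bits in communication complexity. Information Processing Letters, 1991.

[12] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS 2024.

[13] P. Lacharme. Post-processing functions for a biased physical random number generator. FSE 2008.

[14] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.

[15] A. Wilkins, D. Kifer, D. Zhang, B. Karrer. Exact privacy analysis of the Gaussian sparse histogram mechanism. Journal of Privacy and Confidentiality, 2024.

# Supplementary Material

Fix $\eta=10^{-4}$ and $\beta=10^{-3}$. All implied constants are absolute, and $\theta/\ln(1/\delta)$ and $n/m$ are taken sufficiently large. In particular, $n$ is large and $\delta$ is small.

For random variables $V,V'$, write $V\lesssim V'$ if $P(V\in E)\le O(1)\,P(V'\in E)+O(\delta)$ for all $E$. This relation can be chained a bounded number of times.

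## A Proof of Theorem 1

Fix a set $Z$ of $N=n-1$ users, and let $p=m/N\le1/16$. Let $R_s$ be a uniformly random $s$-subset of $Z$, identified with its histogram when convenient. Suppose the remaining user holds $x$, and let $\mathbf 1_x$ be the histogram of that one record. Conditioned on omitting or including her, the batch is distributed respectively as
$$S^\varnothing=R_m\qquad\text{or}\qquad S^x=R_{m-1}+\mathbf 1_x.$$

**Lemma 1.** *If a map $\mathcal A$ satisfies $\mathcal A(S^x)\lesssim\mathcal A(S^\varnothing)$ for all $Z$ and $x$, then applying it to a batch of size $m$ is $(O(m/n),O(\delta m/n))$-DP.*

*Proof.* The output law is
$$P_x(E)=(1-\tfrac mn)P(\mathcal A(S^\varnothing)\in E)+\tfrac mnP(\mathcal A(S^x)\in E).$$
For any $x'$ we have $P(\mathcal A(S^\varnothing)\in E)\le2P_{x'}(E)$. Hence
$$P_x(E)-P_{x'}(E)\le\tfrac mnP(\mathcal A(S^x)\in E)\le O(\tfrac mn)\big(P_{x'}(E)+\delta\big).\qquad∎$$

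Let $\nu$ be the law of a set $R$ that contains each user of $Z$ independently with probability $p$. Its counts are independent binomials, and conditioning on $|R|=s$ gives $R_s$. The mode of $|R|$ is $m$, and its probabilities at $m-2,\dots,m+1$ agree up to factors $1+O(1/m)$. Each is therefore at least $1/(2n)$. So an event of $\nu$-probability $n^{O(1)}e^{-\Omega(\theta)}$ has probability at most $\delta$ under each of these $R_s$. We call such events *negligible*.

Call $G\subseteq Z$ *large* if $p|G|\ge\theta/16$. The *class* of a record is the set of its holders in $Z$. A record is *frequent* if its class is large, and *rare* otherwise. The *pool* is the union of the rare classes. Call $R$ *typical* if, whenever $G$ is a class or the pool,

- $|R\cap G|\in(1\pm\eta/10)\,p|G|$ if $G$ is large, and
- $|R\cap G|<\theta/8$ otherwise.

By Chernoff bounds, being atypical is negligible.

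A partially defined random map from $s$-sets to $s'$-sets has *load* $\Lambda$ if, applied to $R_s$, it produces each $s'$-set with probability at most $\Lambda/\binom N{s'}$. A *move in $G$* adds a uniform member of $G\setminus R$ if $s'=s+1$, and removes a uniform member of $R\cap G$ if $s'=s-1$.

Consider a target set with $j$ members in $G$. Counting its predecessors shows that its probability after the move, multiplied by $\binom N{s'}$, is respectively
$$\frac{N-s}{s+1}\cdot\frac j{|G|-j+1}\qquad\text{or}\qquad\frac s{N-s+1}\cdot\frac{|G|-j}{j+1}.$$
Suppose $|s-m|\le2$, $G$ is a large class or a large pool, and some predecessor is typical. Then either expression is at most $\frac{1+\eta/10}{1-\eta/10}(1+O(1/\theta))\le e^{\eta/2}$. Thus such a move, restricted to typical sets, has load $e^{\eta/2}$.

**Lemma 2.** *Let $s,s'\in\{m-2,\dots,m+1\}$ differ by one. There is a random map from $s$-sets to $s'$-sets, defined outside a negligible event, that adds or removes one user, preserves $\pi$, and has load $e^\eta$.*

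*Proof.* Restrict to typical sets. If the pool is large, move in the pool. Rare counts stay below $\theta$, so $\pi$ is preserved.

Otherwise, let $a\ge1$ be the number of frequent records. For each frequent $z$, let $\ell_z$ be its count modulo $\theta$. Define its *room* by $r_z=\theta-1-\ell_z$ when adding and $r_z=\ell_z$ when removing. Let $r=\sum_zr_z$. We claim that $r\ge2a/\eta$ outside a negligible event.

Suppose $a\le\eta\theta/8$. Fewer than $\theta/8$ sampled users belong to the pool, so the residue of $\sum_z\ell_z$ modulo $\theta$ lies in $[3\theta/8-2,\ \theta/2+1]$. Now $r$ is congruent either to this residue or to $-a$ minus it. In both cases $r\ge\theta/4\ge2a/\eta$.

Suppose $a>\eta\theta/8$. Under $\nu$, each frequent count is unimodal with atoms of size $O(\theta^{-1/2})$. Each residue modulo $\theta$ therefore has probability $O(\theta^{-1/2})$, and $\nu(r_z<4/\eta)\le1/4$. By Hoeffding's inequality, at least half of the rooms are at least $4/\eta$, except with probability $e^{-a/8}$. This proves the claim.

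Choose $z$ with probability $r_z/r$ and move in its class. This preserves $\pi$ and reduces $r_z$ by one. Consider a reachable target with rooms $r'_z$ and total room $r'$. Its predecessors through class $z$ choose that class with probability $(r'_z+1)/(r'+1)$, where $r'+1\ge2a/\eta$. The load is therefore at most
$$e^{\eta/2}\sum_z\frac{r'_z+1}{r'+1}=e^{\eta/2}\,\frac{r'+a}{r'+1}\le e^\eta.\qquad∎$$

**Lemma 3.** *(a) If $x$ is frequent, then $S^x\lesssim S^\varnothing$.*

*(b) Let $I$ be a randomized map with $I(S)\lesssim I(S')$ for all adjacent $S,S'$ of size $m$ such that $\pi(S)=\pi(S')$. If $x$ is rare, then $I(S^x)\lesssim I(S^\varnothing)$.*

*Proof.* (a) A move in the class of $x$ turns a typical $R_{m-1}$ into an $m$-set with histogram $S^x$, and has load $e^{\eta/2}$.

(b) Apply Lemma 2 to $R_{m-1}$ to obtain an $m$-set $R'$. Outside a negligible event, $S^x$ and $R'$ are adjacent or equal, and $\pi(S^x)=\pi(R_{m-1})=\pi(R')$. Apply the hypothesis to each such pair, average, and use the load bound. ∎

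**Proof of Theorem 1.** Lemma 3 with $I=\pi$ gives $\pi(S^x)\lesssim\pi(S^\varnothing)$ for every $x$. Now apply Lemma 1. ∎

## B Proof of Theorem 2

### B.1 How many bits are needed

For a histogram $S$ of size $m$, let $Q_S$ be the law of $M$ on $k$ of its records drawn without replacement. The map $S\mapsto Q_S$ is $(2k/m,\delta k/m)$-DP, and in particular $(1,\delta)$-DP. Replacing $j$ records changes $Q_S$ by at most $jk/m$ in total variation. Write $\phi_S(D)=Q_S\{y:d(y,\tau(D))>\alpha\}$.

For a value $v$ of $\pi$, set $t=m-\theta|v|$ and $u=tk/m$. Let $\Omega_v$ be the set of histograms of size $m$ that are coordinatewise at least $\theta v$. Any two of them differ in at most $t$ records, and a shortest path of replacements between them stays in $\Omega_v$.

**Lemma 4.** *There is an absolute constant $C_0\ge1$, independent of $B$ and $\theta$, with the following property. For each $v$ there are $b=b(v)$ and a map $I_v:\Omega_v\times\{0,1\}^b\to\mathcal Y$ such that, for a uniform seed $U^*$:*

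1. *$b\le C_0\min\{u,\ln(1/\delta)\}$, and either $b=0$ or $2^{-b}\le\beta$.*
2. *$I_v(S,U^*)\lesssim I_v(S',U^*)$ for adjacent $S,S'\in\Omega_v$.*
3. *$P\big(d(I_v(S,U^*),\tau(D))>2\alpha\big)\le2\phi_S(D)+3\beta$ for all $S\in\Omega_v$ and all $D$.*
4. *Either $2^{-b}\le\delta$, or the range of $I_v(S,\cdot)$ is the same for all $S\in\Omega_v$.*

*Proof.* Fix $S_0\in\Omega_v$. All balls below are closed and have radius $\alpha$.

*Case $u\le\beta$.* Take $b=0$. Output the center of a fixed ball of $Q_{S_0}$-mass above $1/2$ if one exists, and a fixed arbitrary point otherwise. Any two such balls intersect. So if the output is farther than $2\alpha$ from $\tau(D)$, then $\phi_{S_0}(D)\ge1/2$, and hence $\phi_S(D)\ge1/2-\beta$. This gives property 3, and the others are immediate.

*Case $\beta<u\le\frac14\ln(1/\delta)$.* Start with an arbitrary ball. While some ball has uncovered $Q_{S_0}$-mass at least $\beta e^{-2u}$, add it. This ends with $J\le1+e^{2u}/\beta$ balls. By group privacy, for every $S\in\Omega_v$ the uncovered part of any ball has $Q_S$-mass at most
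$$e^{2u}(\beta e^{-2u}+u\delta)\le\beta+u\sqrt\delta\le2\beta.$$

Draw $y\sim Q_S$ and replace it by the nearest of the $J$ centers, breaking ties by index. The error exceeds $2\alpha$ with probability at most $\phi_S(D)+2\beta$. Let $q_S(i)$ be the probability of center $i$.

Let $2^b$ be the least power of two that is at least $2J/\beta$. Then $b=O(u+1)=O(u)$. Assign $\lfloor(1-\beta)2^bq_S(i)\rfloor+1$ seeds to each center $i\ge2$, and the remaining seeds to center $1$. Center $1$ then has probability at least $(1-\beta)q_S(1)+\beta/2$. Every center has positive probability, and the law has changed by at most $\beta$ in total variation. This gives properties 1, 3 and 4.

For property 2, an event containing center $1$ always has probability at least $\beta/2$. Any other set $E$ of centers has probability within a factor $2$ of $(1-\beta)q_S(E)+|E|2^{-b}$, and $q_S(E)\le e\,q_{S'}(E)+\delta$.

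*Case $u>\frac14\ln(1/\delta)$.* Take the product of the range of $M$ with $(0,\infty)$, equipped with counting measure times Lebesgue measure. Define
$$f_S(y,w)=\left(\frac{Q_S(y)}{Q_S(y)+w}\right)^2\in[0,1].$$
Then $\int f_S(y,w)\,dw=Q_S(y)$. The region $T_S=\{w\le Q_S(y)/\delta\}$ has measure $1/\delta$, and the integral of $f_S$ outside it is at most $\delta$.

For adjacent $S,S'$, let $H_{S,S'}=\{y:Q_S(y)>e^2Q_{S'}(y)\}$. Privacy gives $Q_S(H_{S,S'})\le Q_S(H_{S,S'})/e+\delta$, so this mass is at most $2\delta$. For $y\notin H_{S,S'}$ we have $f_S\le e^4f_{S'}$.

Let $\Pi$ be a Poisson process of intensity $K=\delta^{-4}$. For a function $0\le\psi\le1$ with $\int\psi\le1$, Bernstein's inequality gives
$$P\Big(\Big|K^{-1}\sum_{\Pi}\psi-\int\psi\Big|>\delta\Big)\le2e^{-K\delta^2/3}.$$
Apply this to all functions of the forms
$$f_S,\qquad f_S\mathbf 1_{T_S^c},\qquad\delta\mathbf 1_{T_S},\qquad f_S\mathbf 1[y\in H_{S,S'}],\qquad f_S\mathbf 1[d(y,\tau(D))>\alpha].$$
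There are at most $5|\mathcal X|^{2n}\le5\exp(2\delta^{-3/2})$ of them. We can therefore fix a $\Pi$ for which every deviation is at most $\delta$.

Choose a point of $\Pi$ with probability proportional to $f_S$, and output its first coordinate. The normalizing sum lies in $K(1\pm\delta)$. Hence property 2 holds, and the error exceeds $\alpha$ with probability at most $\phi_S(D)+O(\delta)$.

All but $O(\delta)$ of the probability lies on the at most $2\delta^{-5}$ points in $T_S$. Restrict to these points and round the probabilities to multiples of $2^{-b}$, where $b=\lceil6\log_2(1/\delta)\rceil$. This changes the law by $O(\delta)$, and all four properties follow. ∎

### B.2 How many bits the batch supplies

Set $B=\lceil8\cdot10^4C_0\rceil$. Let $\theta=\Theta(\ln(1/\delta))$ be a sufficiently large multiple of 16, and let $m=(Bk+\frac12)\theta$. For each $v$, let $g=\lfloor t/(4\theta)\rfloor$. We have $t/\theta\ge Bu$, and $b\ge1$ forces $u\ge1/C_0$. Consequently
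$$b\le g/10^4.\tag{1}$$

Let $h=\theta/16$. Call $S$ *rich* if at least $h$ distinct records occur in it, and *poor* otherwise. Define $\rho(S)$ by rounding down to even numbers the counts of the first $h$ records that occur (of all records, if $S$ is poor). Let $\bar S$ be $\rho(S)$ padded to size $m$ with copies of a fixed record.

Since $\theta$ is even, $\rho(S)$ determines $\pi(S)$, and $\bar S\in\Omega_{\pi(S)}$. Adding one record changes $\rho(S)$ by at most $2$ in $\ell_1$. So for adjacent $S,S'$, the histograms $\bar S,\bar S'$ differ in at most four records. Define
$$I(S)=I_{\pi(S)}(\bar S,U^*),\qquad\mathcal A(S)=I_{\pi(S)}(\bar S,U(S)),$$
where $U^*$ is an independent uniform seed and $U$ is constructed in Lemma 6. By property 2, $I$ satisfies the hypothesis of Lemma 3(b).

We first record some facts about a binomial $Y$ with success probability $p\le1/16$ and mean $\lambda>0$. Call $i\ge1$ *balanced* if $\lambda/8\le i\le8\lambda$.

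**Lemma 5.** *(a) If $i$ is balanced, then given $\lfloor Y/2\rfloor=\lfloor i/2\rfloor$, each parity of $Y$ has probability at least $1/33$.*

*(b) For an absolute constant $c>0$, $\ \sum_f\min\{P(Y=2f),P(Y=2f+1)\}\ge c\,P(Y\ge1)$.*

*(c) $\mathbb E\big[\exp(Y\cdot\mathbf 1[Y\text{ is unbalanced}])\mid Y\ge1\big]\le e^3$.*

*Proof.* (a) With $f=\lfloor i/2\rfloor$, the odds of odd to even are $\frac{\lambda-2fp}{(2f+1)(1-p)}$. The numerator lies in $[\lambda/2,\lambda]$, and $2f+1\in[\lambda/8,16\lambda]$. So the odds lie in $[1/32,9]$.

(b) If $\lambda\le1/8$, the term $f=0$ equals $P(Y=1)\ge\frac78P(Y\ge1)$. Otherwise $Y$ is balanced with probability $\Omega(1)$, by considering $Y=1$ when $\lambda\le8$ and by Chebyshev's inequality when $\lambda>8$. Now apply (a).

(c) Suppose $\lambda\le1$. Given $Y\ge1$, the variable $Y$ is stochastically dominated by one plus an unconditioned copy, so the expectation is at most $e\cdot e^{e-1}\le e^3$. If $\lambda>1$, then $P(Y\ge1)\ge1/2$, and
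$$\mathbb E[e^Y;\,Y>8\lambda]\le e^{-8\lambda}\,\mathbb Ee^{2Y}\le1,\qquad\mathbb E[e^Y;\,Y<\lambda/8]\le e^{\lambda/4}\,\mathbb Ee^{-Y}\le1.$$
The expectation is then at most $5$. ∎

**Lemma 6.** *There is a single deterministic map $U$ with the following property. For every $Z$, for $S=S^\varnothing$ or $S=S^x$ with $x$ rare, and for every event $E$,*
$$\big|P(\mathcal A(S)\in E)-P(I(S)\in E)\big|\le\min\{\beta,\ \tfrac12P(I(S)\in E)\}+O(\delta).$$

*Proof.* Let $\mu$ be the law of $S$, and let $s=m$ or $s=m-1$ in the respective cases. When working under $\nu$, we write $S$ for $R$ or $R+\mathbf 1_x$, so that $\mu$ is its law given $|S|=m$. For $S^\varnothing$, ignore all clauses about $x$. Both outputs depend only on $\rho(S)$ and the seed, so we compare the joint laws of these two objects.

*Step 1: rich histograms.* For a value $\sigma$ of $\rho$, consider the rich $S$ with $\rho(S)=\sigma$. Let $\mu_\sigma$ be their total mass and $\mu_\sigma^{\max}$ the largest mass among them. We claim that
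$$\sum_\sigma\mu^{\max}_\sigma\le2n^2(1+c)^{1-h}.\tag{2}$$

Pass to $\nu$ at the cost of a factor $2n$, and fix the $h$-th occurring record $z^*$ at the cost of a factor $n$. Then $\sigma$ specifies $\lfloor S_z/2\rfloor$ for $z\le z^*$ and $S_z$ for $z>z^*$. Insert a factor $1+c$ for each occurring $z\le z^*$ other than $x$. There are at least $h-1$ of these, so we may multiply the total by $(1+c)^{1-h}$.

The remaining sum of maxima is bounded by a product over coordinates. The coordinate $x$ and those beyond $z^*$ contribute at most $1$ each. Any other coordinate contributes at most
$$\sum_f\max\{\nu(S_z=2f),\nu(S_z=2f+1)\}+c\,\nu(S_z\ge1)\le1,$$
by Lemma 5(b). This proves (2).

Choose $U(S)$ independently and uniformly for each rich $S$. Fix $\mu$, $\sigma$ and a seed $\omega$. By Hoeffding's inequality, the mass of rich $S$ with $\rho(S)=\sigma$ and $U(S)=\omega$ is within $\delta^{-1}\sqrt{\mu_\sigma\mu_\sigma^{\max}}$ of $2^{-b}\mu_\sigma$, except with probability $2\exp(-2\delta^{-2})$. There are at most $2|\mathcal X|^{2n}\delta^{-C_0}$ such triples, so we can fix one choice that works for all of them. By Cauchy–Schwarz and (2), the total discrepancy on rich histograms is at most
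$$\delta^{-C_0-1}\sqrt{2n^2(1+c)^{1-h}}\le\delta.$$

*Step 2: the seed of a poor histogram.* If $b=0$, there is nothing to define and no discrepancy. Otherwise $g\ge10^4$ by (1).

Let $F_z=\lfloor S_z/2\rfloor$, and give record $z$ the weight $\min\{2F_z,\theta\}$. The total weight is at least $t-h$. Scan the records with $F_z\ge1$ in order, closing a group whenever its weight reaches $\theta$. Each group weighs less than $2\theta$, so at least $(t-h-\theta)/(2\theta)\ge g$ groups are closed. Keep the first $g$, and let $w(S)\in\mathbb F_2^g$ list the parities of their total counts.

For each pair $(b,g)$, fix a binary $b\times g$ matrix $\Gamma$ in which every nonempty sum of rows has Hamming weight in $[g/4,3g/4]$. A random matrix fails with probability at most $2^{b+1}e^{-g/8}<1$, so one exists. Set $U(S)=\Gamma w(S)$. This definition does not depend on $Z$ or $x$.

*Step 3: every group has a usable parity.* Given $F$, call $z\ne x$ *fair* if $F_z\ge1$ and, under $\nu$ conditioned on $F_z$, each parity of $S_z$ has probability at least $1/33$. Call a poor $S$ *regular* if every group contains a fair record and $F_x\le\theta/8$.

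Under $\nu$, condition on the set of occurring records, assumed to have fewer than $h$ members. By Lemma 5(c), the unbalanced counts other than $S_x$ sum to less than $\theta/2$, except with probability $e^{3h-\theta/2}$. For typical $R$ we also have $S_x\le\theta/8$. Each group has total count at least $\theta$, so it contains a record other than $x$ with a balanced count. That record is fair by Lemma 5(a). Hence being poor but not regular is negligible.

*Step 4: conditioning on the batch size.* Fix $v$ with $b\ge1$. Given a regular $S$ with $\pi(S)=v$, designate the first fair record in each group. The *cube* of $S$ consists of the $2^g$ vectors obtained by resetting the designated parities while keeping $F$ fixed. Distinct cubes are disjoint. The members of a cube that have size $m$ are all regular and share the same $\rho$. Extend the formula $U=\Gamma w$ to the whole cube.

Under $\nu$ conditioned on a cube, the designated parities are independent bits with means $p_i\in[1/33,32/33]$. Let $\xi\in\mathbb F_2^b$ be nonzero, and put $\chi=\xi^{\mathsf T}\Gamma$. Writing the indicator of $|S|=m$ as a Fourier integral gives
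$$\Big|\mathbb E\big[(-1)^{\xi\cdot U}\mathbf 1[|S|=m]\ \big|\ \text{cube}\big]\Big|\le\max_{|\zeta|=1}\prod_{i=1}^g\big|1-p_i+p_i(-1)^{\chi_i}\zeta\big|\le e^{-g/264}.$$
For the last inequality, at least $g/4$ of the numbers $(-1)^{\chi_i}\zeta$ have nonpositive real part. Each corresponding factor has squared modulus at most $1-2p_i(1-p_i)\le1-1/33$, and the other factors have modulus at most $1$.

Let $\Delta_v$ be the $\ell_1$ distance between the laws of $(\rho(S),U(S))$ and $(\rho(S),U^*)$ under $\mu$, both restricted to regular $S$ with $\pi(S)=v$. Put $a_j=\nu(\pi(R)=v,\ |R|=j)$. On each cube, $\pi(R)=v$ and $|R|$ is within $g$ of $s$. Fourier inversion over $\xi$, followed by summation over seeds and cubes, gives
$$\Delta_v\le\frac{2^be^{-g/264}}{\nu(|R|=s)}\sum_{|j-s|\le g}a_j.\tag{3}$$

Call $v$ *smooth* if $a_s>0$ and $a_{s\pm1}\le e^{3\eta}a_s$. For $s'=s\pm1$ and any set $V$, Lemma 2 gives
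$$P(\pi(R_{s'})\in V)\le e^\eta P(\pi(R_s)\in V)+\delta.$$
Take $V$ to be the set of values that are more than $e^{2\eta}$ times as likely at size $s'$ as at size $s$. Then $P(\pi(R_s)\in V)\le\delta/\eta$. Since $\nu(|R|=s')\le e^\eta\nu(|R|=s)$, the value $\pi(R_s)$ is smooth except with probability $O(\delta)$.

The sequence $(a_j)$ is a convolution of binomial laws restricted to intervals, so it is log-concave without internal zeros. For smooth $v$, this gives $a_j\le e^{3\eta|j-s|}a_s$. By (1), (3) and $g\ge10^4$,
$$\Delta_v\le2^b(2g+1)e^{3\eta g-g/264}\,P(\pi(R_s)=v)\le2^{-b-1}P(\pi(R_s)=v).\tag{4}$$

*Step 5: summing the errors.* Rich histograms, irregular poor histograms and non-smooth values contribute $O(\delta)$ in total. Since $\pi(S)=\pi(R_s)$ outside a negligible event, we may replace $P(\pi(R_s)=v)$ in (4) by $P(\pi(S)=v)$ at a total cost of $O(\delta)$. Property 1 of Lemma 4 now gives the bound $\beta+O(\delta)$.

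For the other bound, use property 4. Values with $2^{-b}\le\delta$ contribute at most $\delta$ altogether. For any other $v$, either $E$ misses the common range and the contribution is zero, or $P(I(S)\in E\mid\pi(S)=v)\ge2^{-b}$. These values therefore contribute at most $\frac12P(I(S)\in E)$. ∎

### B.3 Completing the proof

The protocol outputs $\mathcal A(S)$ for one batch of size $m=O(k\ln(1/\delta))$.

*Privacy.* If $x$ is frequent, Lemma 3(a) gives $\mathcal A(S^x)\lesssim\mathcal A(S^\varnothing)$. If $x$ is rare, Lemmas 6 and 3(b) give
$$\mathcal A(S^x)\lesssim I(S^x)\lesssim I(S^\varnothing)\lesssim\mathcal A(S^\varnothing).$$
By Lemma 1, the protocol is $(\varepsilon,\delta)$-DP once $C$ is large enough.

*Utility.* Let $S$ be a batch from $D$, and let $Z$ be $D$ without its last user. With probability $1-m/n$ the batch omits that user and is distributed as $S^\varnothing$. By Lemma 6, $\mathcal A(S)$ and $I(S)$ are therefore within $\beta+O(\delta)+m/n\le3\beta$ in total variation.

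The histograms $S$ and $\bar S$ differ in at most $h$ records, so $\phi_{\bar S}(D)\le\phi_S(D)+hk/m\le\phi_S(D)+\beta$. Also $\mathbb E\,\phi_S(D)=\phi(D)$. By property 3 of Lemma 4, the error of $\mathcal A(S)$ exceeds $2\alpha$ with probability at most $2\phi(D)+8\beta\le2\phi(D)+0.01$. ∎

## C Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3(a).** Let $f$ be the fraction of ones, and let $Y$ be the number of ones among $k$ sampled users. Let $\xi$ be an independent integer with $P(\xi=j)\propto e^{-|j|}$. The estimator $\sqrt{\max\{Y+\xi,0\}/k}$ is $(1,0)$-DP.

Since $\operatorname{Var}Y\le kf$, we have $\mathbb E(\sqrt Y-\sqrt{kf})^2\le1$. The noise changes $\sqrt Y$ by at most $\sqrt{|\xi|}$, and $\mathbb E|\xi|\le1$. The mean squared error is thus at most $4/k$, and Markov's inequality gives the first claim.

On the all-zero population, a noise-free protocol has a fixed output $y_0$, and accuracy forces $|y_0|\le A\alpha$. Give ones to $j=\lfloor1600A^2n/k\rfloor+1\le n$ users. The target now exceeds $2A\alpha$, so the output must differ from $y_0$ with probability at least $2/3$. Group privacy gives
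$$2/3\le j\delta e^{\varepsilon j}\le\sqrt\delta\,e^{\varepsilon j}.$$
Take logarithms and use $\varepsilon j\le1600A^2\varepsilon n/k+1$. ∎

**Proof of Theorem 3(b).** Let $\mathcal X=\{0,\dots,100\}$ and $\mathcal Y=\{y_1,\dots,y_{100},\tau_1,\dots,\tau_{100}\}$. Set $d(y_i,\tau_j)=1$ for $i\ne j$, and give all other pairs of distinct points distance $2$. This is a metric.

Let $D_j$ be the population in which one user holds $j\ge1$ and all others hold $0$. Its target is $\tau_j$, and every other population has target $\tau_1$. A uniformly random $y_i$ has error $1$ with probability $0.99$ on every population.

A noise-free protocol has a fixed output on the all-zero population. By privacy, it gives the same output on each $D_j$ with probability at least $1-\delta$. But every point of $\mathcal Y$ is at distance $2$ from some $\tau_j$. ∎

**Proof of Corollary 1.** We may assume $W\le n$ and that the vocabulary has at least $q$ words, so $q\le\log_2|\mathcal X|\le2/\delta$. Let $f_w$ be the fraction of users who hold the word $w$, and take $\tau(D)=(\sqrt{f_w})_w$ in the sup metric.

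The Gaussian sparse histogram mechanism [15] adds Gaussian noise to each nonzero count and sets counts below a threshold to zero. It is $(1,\delta)$-DP for a standard deviation $O(\sqrt{q\ln(1/\delta)})$ and a threshold $O(\sqrt q\ln(q/\delta))$. Apply it to $k$ sampled users, round the results to integers, divide by $k$, and take square roots. By Gaussian tails, Bernstein's inequality and a union bound over at most $nq$ words, with probability at least $0.99$ the error is at most some $\alpha$ with
$$\alpha^2=O\big(\sqrt q\,\ln(1/\delta)/k\big).$$

Choose $k=O(\sqrt q\,\ln(1/\delta)\,n/W)$ so that $\alpha\le\frac1{10}\sqrt{W/n}$. Theorem 2 applies when $W$ is a sufficiently large multiple of $\sqrt q\,\ln^2(1/\delta)/\varepsilon$. It gives estimates with error at most $\frac15\sqrt{W/n}$, with probability at least $0.97$. Report the words whose estimate is at least $\frac34\sqrt{W/n}$. ∎
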